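# ORDERS OF CONVERGENCE FOR MIXTURES OF GAMMA DISTRIBUTIONS THAT MATCH MOMENTS

Claude

*Autonomous unpublished manuscript*

Key words and phrases: gamma mixtures, moment matrices, weighted sums of chi-squared variables, Lindsay–Pilla–Basak approximation, order of convergence.

## ABSTRACT

Suppose we know the first $n$ moments of a positively weighted sum of independent chi-squared variables, and we reproduce them with a mixture of gamma distributions whose common shape is as small as possible. Under a regularity condition on the weights, we find the order of this shape and bound the error by one value of the Laplace transform. If the weights are of order $j^{-r}$ with $r>1$, then both the shape and minus the logarithm of the error are of exact order $n^{2/(r+2)}$. For a finite sum with unequal weights, the error is $q^{n+o(n)}$, where $q$ is an explicit function of the ratio of the extreme weights. Finally, suppose $2\rho$ moments are matched and the number $d$ of summands grows, with weights that remain spread out. Then the Lindsay–Pilla–Basak approximation has an error of exact order $d^{-(2\rho+1)/6}$.

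## 1. INTRODUCTION

Suppose $X$ is a positive random variable with distribution function $F$ and known moments $m_j=E(X^j)$. Let $G_\alpha$ denote a gamma variable with shape $\alpha$ and scale 1, with $G_0=0$, and let $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$. For an interval $I$, let $\mathcal G_\alpha(I)$ be the class of laws of

$$\tilde X=D\,G_\alpha ,\tag{1.1}$$

where the scale $D$ takes values in $I$ and is independent of $G_\alpha$. A member $\tilde F$ of $\mathcal G_\alpha(\mathbb R)$ with moments $m_1,\dots,m_n$ will be called an *$(n,\alpha)$-fit*. This means that $E\,P(D)=\mathcal L_\alpha(P)$ for every polynomial $P(\beta)=\sum p_j\beta^j$ of degree at most $n$, where

$$\mathcal L_\alpha(P)=\sum_j p_j\,m_j/(\alpha)_j .\tag{1.2}$$

We write $R_\rho(\alpha)$ for the matrix $\{m_{i+j}/(\alpha)_{i+j}\}_{i,j=0}^{\rho}$. The error of a fit will be measured by

$$\Delta=\sup_x|\tilde F(x)-F(x)|\qquad\text{and}\qquad \Delta^*=\sup_{S\text{ Borel}}|\Pr(\tilde X\in S)-\Pr(X\in S)|.$$

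Carriere (1993), working with empirical moments, showed that $2\rho-1$ moments can be matched with $\rho$ positive scales once $\alpha$ passes a threshold, and proved consistency. Lindsay, Pilla and Basak (2000) worked with exact moments and took $\alpha$ to be the largest root of $\det R_\rho(\alpha)=0$. Provided $R_{\rho-1}(\alpha)$ is nonsingular there, this gives a $(2\rho,\alpha)$-fit with $\rho$ real scales, which we call the *LPB approximation*. It has become a standard method for weighted sums of chi-squared variables. This paper asks how small the shape can be, and how accurate the resulting mixture is. We use exact moments throughout, so sampling error is not considered.

Our targets are the gamma convolutions, which have Laplace transforms

$$L(s)=E(e^{-sX})=\exp\Big(-\int\log(1+sw)\,U(dw)\Big),\tag{1.3}$$

where $U$ is a measure on $(0,1]$ with $m_1=\int w\,U(dw)<\infty$. After rescaling, a finite or infinite sum $\sum\lambda_j\chi^2_{1,j}$ has this form, with $U$ placing mass $1/2$ at each $w_j=\lambda_j/\lambda_{\max}$. So does the inverse Gaussian law (Bondesson, 1992). Define

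$$N(t)=\int\frac{tw}{1+tw}\,U(dw),\qquad V(t)=\int\Big(\frac{tw}{1+tw}\Big)^2U(dw).$$

For $K\ge1$, we say that $F$ is *$K$-regular* if

$$U[1/2,1]\ge 1/K\qquad\text{and}\qquad N(t)\le K\,V(t)\ \text{ for all } t\ge1.\tag{1.4}$$

For real $n>0$, let $t_n$ be the solution of

$$\sqrt{t_n}\;N(t_n)=n.\tag{1.5}$$

Let $\alpha_n^-$ be the infimum of the shapes for which an $(n,\alpha)$-fit exists. Let $\alpha_n^+$ be the same infimum when the scales must lie in $[0,1]$. We will see that Carriere's threshold and the LPB shape lie between these two numbers, with $n=2\rho-1$ and $n=2\rho$ respectively.

Sections 2 and 3 lead to the main result, Theorem 6. For a $K$-regular $F$ and large $n$, both $\alpha_n^-$ and $\alpha_n^+$ are of order $N(t_n)$, and every fit with $\alpha\le2\alpha_n^+$ has $\Delta^*\le C\,L(ct_n)$. A lower bound of the same form holds if also $N(Kt)\ge 2N(t)$ for $t\ge1$. Section 4 treats finite sums, first with $n\to\infty$ and then with $n$ fixed and many summands.

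The letters $c,C$ denote positive constants that may change from line to line. In Sections 2 and 3 they depend only on $K$, unless stated otherwise. We write $T_n$ for the Chebyshev polynomial. We will use the following classical facts about polynomials of degree at most $n$ (Karlin and Studden, 1966; Borwein and Erdélyi, 1995).

* **Riesz.** Let $I$ be a compact interval. A linear functional that equals 1 at the constant 1, and is nonnegative at every $P$ that is nonnegative on $I$, is integration against a probability measure on $I$.
* **Markov, Bernstein, Chebyshev.** If $|P|\le1$ on $[-1,1]$, then $|P'|\le n^2$ there. Also $|P(z)|\le|z+\sqrt{z^2-1}|^n$ for complex $z$, using the branch of modulus at least 1, and $|P(x)|\le|T_n(x)|$ for real $|x|>1$.
* **Remez.** For each $\eta>0$, we have $|P|\ge e^{-\eta n}\max_{[-1,1]}|P|$ on a subset of $[-1,1]$ of measure at least $c(\eta)$.

## 2. THE SMALLEST SHAPE PARAMETER

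Johnson and Taaffe (1989) and Carriere (1993) showed that a sufficiently large shape always works, and Lindsay (1989) developed the determinantal theory. These results do not say how the shape must grow with $n$. To bound it, we will replace the small summands of $X$ by a gamma mixture that shares only about $N(t_n)$ of their moments. We will then show that the largest summand leaves enough room to correct all the remaining moments up to order $n$.

The first lemma is standard. We write $\mathcal L^W_\alpha$ for (1.2) formed from the moments of $W$.

**Lemma 1.** Let $B$ have a beta distribution with parameters $\alpha,\alpha'$.

a) Each class $\mathcal G_\alpha(I)$ is closed under mixing. If $0\in I$, then $\mathcal G_\alpha(I)\subset\mathcal G_{\alpha+\alpha'}(I)$.

b) With all variables independent, $DG_\alpha+D'G_{\alpha'}$ has the law of $(BD+(1-B)D')G_{\alpha+\alpha'}$. More generally, for independent $W,W'$, the number $\mathcal L^{W+W'}_{\alpha+\alpha'}(P)$ is obtained by applying $\mathcal L^W_\alpha$ in $x$ and $\mathcal L^{W'}_{\alpha'}$ in $y$ to $E\,P(Bx+(1-B)y)$.

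c) If $U$ has finite mass $A$ and is carried by $[u,1]$, then $F\in\mathcal G_A([u,1])$.

*Proof:* An independent pair $(G_\alpha,G_{\alpha'})$ has the law of $(B,1-B)G_{\alpha+\alpha'}$. This gives a) and the first part of b). The second part follows from the binomial theorem and $E\,B^i(1-B)^j=(\alpha)_i(\alpha')_j/(\alpha+\alpha')_{i+j}$. Part c) follows from b) when $U$ has finitely many atoms, and by weak limits in general. ■

If $\alpha>\alpha_n^+$, the beta factor in a) produces a fit whose scale has infinite support in $[0,1]$. Every moment matrix and shifted moment matrix that involves only $m_0,\dots,m_n$ is then positive definite. Hence Carriere's threshold is at most $\alpha^+_{2\rho-1}$, and the LPB shape is at most $\alpha^+_{2\rho}$. Both constructions produce fits, so they are also bounded below by the corresponding $\alpha_n^-$.

The next lemma says that a nearly Gaussian formal generating function has many genuine moments. Its proof uses the saddlepoint method of Daniels (1954).

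**Lemma 2.** Let $H$ be analytic for $|z|\le1/4$ and real on the real axis, with $H(0)=H'(0)=0$, $H''(0)=1$ and $|H|\le C_0$. There is a $c=c(C_0)$ with the following property. For every $v>0$ there is a random variable $\xi$ with $|\xi|\le v$ such that $E(e^{z\xi})$ and $e^{vH(z)}$ have the same Taylor coefficients up to order $k=\max(1,\lfloor cv\rfloor)$.

*Proof:* If $k=1$, take $\xi=0$. Since $c$ may be small, we can therefore assume that $v$ is large.

Choose $\delta=\delta(C_0)\le1/8$ so that $|H''(s+iy)-1|\le1/2$ for $|s|,|y|\le\delta$. On this square,

$$0\le H(s)\le 3s^2/4,\qquad \operatorname{Re}H(s+iy)\le H(s)-y^2/4.$$

Put $\eta=\delta/10$ and define the real function

$$f(x)=\frac1{2\pi i}\int_{-i\delta}^{i\delta}e^{vH(\theta)-\theta x}\,d\theta .$$

Let $\Gamma_s$ be the polygonal path through $-i\delta$, $s-i\delta$, $s+i\delta$ and $i\delta$.

For $|x|\le\eta v$, integrate along $\Gamma_s$, where $vH'(s)=x$ and so $|s|\le2|x|/v$. The horizontal pieces contribute $O(e^{-22\eta^2v})$. By Laplace's method, the vertical piece contributes $(1+o(1))(2\pi vH''(s))^{-1/2}e^{vH(s)-sx}$, uniformly in $x$ and $H$. Therefore

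$$f(x)\ge c\,v^{-1/2}e^{-2x^2/v},\qquad |x|\le\eta v.\tag{2.1}$$

Next, for $|z|\le\eta/8$,

$$\int_{-\eta v}^{\eta v}f(x)e^{zx}dx=\frac1{2\pi i}\int_{\Gamma_\eta}e^{vH(\theta)}\,\frac{e^{(\theta-z)\eta v}-e^{-(\theta-z)\eta v}}{\theta-z}\,d\theta .$$

Move the first term to $\Gamma_{-\eta}$, which collects the residue $e^{vH(z)}$. On $\Gamma_{\pm\eta}$ we have $\operatorname{Re}(H(\theta)\mp\eta\theta)\le-\eta^2/4$. So the integral equals $e^{vH(z)}+O(e^{-\eta^2v/8})$.

Let $\Lambda(x^j)$ be the $j$th derivative of $e^{vH}$ at 0, and extend $\Lambda$ linearly. Cauchy's inequality gives

$$\Big|\Lambda(x^j)-\int_{-\eta v}^{\eta v}x^jf(x)\,dx\Big|\le C\,j!\,(8/\eta)^je^{-\eta^2v/8}.\tag{2.2}$$

Let $P$ have degree at most $k\le\eta^2v/128$ and be nonnegative on $[-v,v]$. Let $M$ be its maximum on $|x|\le\eta v/8$. By the Bernstein and Cauchy inequalities, $|p_j|\le3^kM(\eta v/8)^{-j}$. Using (2.1) with Markov's inequality, and then (2.2), we find that

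$$\Lambda(P)\ge M\big(c\,v^{1/2}k^{-2}e^{-\eta^2v/32}-C\,3^ke^{-\eta^2v/8}\big).$$

This is nonnegative when $k/v$ is small and $v$ is large. Riesz's theorem now supplies $\xi$. ■

The third lemma describes the effect of the largest summand.

**Lemma 3.** Let $a=1/K$, $1\le\gamma\le n$ and $1/2\le b\le1$. Let $P$ have degree at most $n$ and be nonnegative on $[0,1]$. Put $\psi(y)=E\,P(Bb+(1-B)y)$, where $B$ is beta with parameters $a,\gamma$. Then for $0\le y\le1/4$,

a) $|\psi^{(j)}(y)|/j!\le(Cn^2/j^2)^j\,\psi(y)$ for $j\ge1$, and

b) $\psi(y)\ge\psi(0)\,e^{-Cn\sqrt y}$.

*Proof:* For $0\le y<b$, $\psi(y)$ is a constant times $(b-y)^{1-a-\gamma}I(y)$, where

$$I(y)=\int_y^bP(x)(x-y)^{a-1}(b-x)^{\gamma-1}dx .$$

Since $a\le1$, we have $u^a-(u-h)_+^a\le hu^{a-1}$ for $u,h>0$. Fubini's theorem then gives $\int_y^{y+h}I\le hI(y)/a$ for $0<h<b-y$.

Consider the polynomial $\bar\psi(h)=h^{-1}\int_y^{y+h}\psi$. Because $0<a+\gamma-1\le n$,

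$$0\le\bar\psi(h)\Big(1-\frac h{b-y}\Big)^n\le\psi(y)/a,\qquad 0\le h\le b-y .$$

The middle expression is a polynomial of degree at most $2n$, and $b-y\ge1/4$. Bernstein's inequality therefore gives $|\bar\psi(h)|\le a^{-1}\psi(y)e^{Cn\sqrt{|h|}}$ for complex $|h|\le1/8$.

The coefficient of $h^j$ in $\bar\psi$ is $\psi^{(j)}(y)/(j+1)!$. For $j\le n$, Cauchy's inequality on $|h|=j^2/(8n^2)$ proves a). For b), expand $\psi(0)$ about $y$ and use $1+\sum_{j\ge1}(x/j^2)^j\le e^{2\sqrt x}$. ■

Note that $N(t)=-tL'(t)/L(t)$ increases and $N(t)/t$ decreases. Hence, for $\lambda\ge1$,

$$t_{\lambda n}\ge\lambda^{2/3}t_n,\qquad N(t_{\lambda n})\le\lambda N(t_n),\qquad L(\lambda s)\le\lambda^{-N(s)}L(s).\tag{2.3}$$

Also $t_n\ge(n/m_1)^{2/3}$, so the condition $n\ge Cm_1$ makes $t_n$ large. Under (1.4), $N(t)\ge1/(3K)$ for $t\ge1$.

**Theorem 4.** Suppose $F$ is $K$-regular, $n\ge Cm_1$ and $\alpha\ge CN(t_n)$. Then there is a probability measure $\nu$ on $[0,1]$ such that

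a) $\tfrac12\int P\,d\nu\le\mathcal L_\alpha(P)\le2\int P\,d\nu$ whenever $P$ has degree at most $n$ and is nonnegative on $[0,1]$, and

b) $\int(1+s\beta)^{-\alpha}\nu(d\beta)\le2L(s)$ for $0\le s\le ct_n$.

In particular, $\alpha_n^+\le CN(t_n)$.

*Proof:* Let $\delta\in(0,1)$ be a small constant, to be fixed in Step 3. Put $t=t_{n/\delta}$, $\varepsilon=1/t$, $N=N(t)$ and $\gamma=24KN$. Then $n\sqrt\varepsilon=\delta N$ and $N\le N(t_n)/\delta$. Once $\delta$ is fixed, we choose the constants in the hypotheses so that $\varepsilon\le1/4$, $\gamma\le n$ and $\alpha\ge\gamma+2N+2$. The constants below do not depend on $\delta$.

*Step 1: a decomposition.* Remove from $U$ a part of mass $a=1/K$ carried by $[1/2,1]$. By Lemma 1 c), it contributes a summand $X_1=bG_a$ with a random $b\in[1/2,1]$.

The rest of $U$ on $[\varepsilon,1]$ has some mass $J\le2N$. It contributes $D_1G_J$ with $D_1\in[\varepsilon,1]$. Condition on $D_1$ and apply $\lfloor J\rfloor$ times the identity

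$$\frac1{1+sD_1}=\frac1{1+s\varepsilon}\Big(\frac\varepsilon{D_1}+\frac{1-\varepsilon/D_1}{1+sD_1}\Big).$$

This writes $D_1G_J$ as an independent sum $\varepsilon G_{\lfloor J\rfloor}+X_2$. Here $X_2$ is a mixture of gamma variables with shapes at most $J$ and scales at most 1.

Let $Z$ be $\varepsilon G_{\lfloor J\rfloor}$ plus the contribution of $U$ on $(0,\varepsilon)$. Then $X$ has the law of the independent sum $X_1+X_2+Z$. The variable $Z/\varepsilon$ is a gamma convolution with scales at most 1. Its mean $\mu$ and variance $\sigma^2$ satisfy

$$N/K-2\le V(t)-2\le\sigma^2\le\mu\le2N .\tag{2.4}$$

*Step 2: replacing $Z$.* We claim that there is a variable $Z'=D'G_\gamma$, with $0\le D'\le\varepsilon$, that has the same first $k$ moments as $Z$, where $k\ge\max(1,cN)$. If $N<4K$, take $k=1$ and $Z'=\varepsilon G_\mu$.

Otherwise $\sigma^2\ge N/(2K)$, so $\beta_0=\sigma^2/(2\mu)$ lies in $[1/(8K),1/2]$. Put $v=\sigma^2/2$ and define

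$$vH(z)=\log E(e^{\theta Z/\varepsilon})-\mu z,\qquad\text{where }\ \theta=(1-e^{-\beta_0z})/\beta_0 .$$

Then $H(0)=H'(0)=0$ and $vH''(0)=\sigma^2-\beta_0\mu=v$. For $|z|\le1/4$ we have $|\theta|\le1/2$, so $|H|\le2\mu/v\le16K$.

Take $\xi$ and $k$ from Lemma 2. Given $\xi$, let $Z'=\varepsilon\beta_0G_{(\mu+\xi)/\beta_0}$. Then $E(e^{\theta Z'/\varepsilon})=E(e^{z(\mu+\xi)})$, so the first $k$ moments agree. The random shape lies in $(0,\gamma]$, and Lemma 1 a) proves the claim.

The cumulants of $Z/\varepsilon$ are nonnegative and do not exceed those of $G_\gamma$. Therefore the numbers $r_j=E(Z^j)/(\gamma)_j$ and $r'_j=E(D'^j)$ satisfy

$$0\le r_j,\,r_j'\le\varepsilon^j\ \text{ for all }j,\qquad r_j=r'_j\ \text{ for }j\le k.\tag{2.5}$$

By Lemma 1, the independent sum $X_1+X_2+Z'$ belongs to $\mathcal G_\alpha([0,1])$. Let $\nu$ be the law of its scale.

*Step 3: proof of a).* Regard $X_2$ as a member of $\mathcal G_{\alpha-a-\gamma}([0,1])$ and apply Lemma 1 b). This removes $X_2$ from both sides of a). It replaces $P$ by another polynomial of degree at most $n$ that is nonnegative on $[0,1]$.

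Now apply Lemma 1 b) to $X_1$ and condition on $b$. It remains to compare $\sum\psi_jr_j$ with $\sum\psi_jr'_j=E\psi(D')$, where $\psi(y)=\sum\psi_jy^j$ is as in Lemma 3. That lemma, (2.5) and $k\ge cN$ give

$$E\psi(D')\ge\psi(0)e^{-C\delta N}\ge\psi(0)e^{-C'k}$$

and

$$\Big|\sum_j\psi_j(r_j-r_j')\Big|\le\psi(0)\sum_{j>k}\Big(\frac{C\delta^2N^2}{j^2}\Big)^j\le\psi(0)\sum_{j>k}(C'\delta^2)^j .$$

For a small enough $\delta=\delta(K)$, the second bound is at most half of the first. This proves a). Riesz's theorem then gives $\alpha_n^+\le\alpha$.

*Step 4: proof of b).* The integral in b) equals $L(s)\,E(e^{-sZ'})/E(e^{-sZ})$. Let $s\varepsilon\le1/2$. Jensen's inequality gives $E(e^{-sZ})\ge e^{-N}$, and (2.5) gives

$$|E(e^{-sZ'})-E(e^{-sZ})|\le\sum_{j>k}(s\varepsilon)^j\frac{(\gamma)_j}{j!}\le(2s\varepsilon)^{k+1}2^\gamma .$$

This is at most $e^{-N}$ when $s\varepsilon\le c$. Since $t\ge t_n$, b) follows. ■

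## 3. THE ORDER OF CONVERGENCE

Lindsay, Pilla and Basak (2000) and Bodenham and Adams (2016) found numerically that moment-matched mixtures are very accurate. With one component the method is Satterthwaite's approximation, for which Bailly, Rapin, Swan and von Sachs (2026) give explicit bounds. Clark (2026) bounds the error of a different approximant, a sum of gamma variables with matched cumulants, for Bessel exit times.

For mixtures with several components, the only earlier bounds we know for these targets are those valid for every law with the given moments, as in Lindsay and Basak (2000). Such bounds must allow for a law with about $\rho$ atoms, so they cannot be uniformly smaller than order $1/\rho$.

We will compare mixtures through polynomial majorants. This classical device was used for Gaussian mixtures by Wu and Yang (2020). Our functions are singular at the scale 0, so we need an approximation that improves away from that point, in the spirit of Saff and Totik (1989).

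**Lemma 5.** There are absolute constants $c,C$ with the following property. Let $\alpha$ be a positive integer, let $n\ge C\alpha$, and let $f(\beta)=\Pr(\beta G_\alpha\in S)$ for a Borel set $S$. Then there are polynomials $P,Q$ of degree at most $n$ such that

$$|f-P|\le Q\ \text{ on }\mathbb R,\qquad Q(\beta)\le C\,(1+cn^2\beta/\alpha^2)^{-\alpha}\ \text{ on }[0,1].$$

*Proof:* Integrating the gamma density over $S\cap(0,\infty)$ shows that $f$ extends analytically from $\beta>0$ to $\operatorname{Re}\beta>0$, with

$$|f(\beta)|\le(\cos\arg\beta)^{-\alpha}.\tag{3.1}$$

*Step 1: the polynomial $P$.* Put $M=\lfloor n/8\rfloor$, $h=M/(4\alpha)$ and $g(\theta)=f(2\sin^2\theta)$. Define

$$\Omega(u)=\frac{e^{iMu}-e^{2iMu}}{2\pi Mu^2},\qquad m(u)=\Big(\frac{\sin hu}{hu}\Big)^{2\alpha},\qquad\Theta(u)=m(u)\big(\Omega(u)+\Omega(-u)\big).$$

The last factor is the de la Vallée Poussin kernel. So $\Theta$ is even, $\int|\Theta|\le3$, and its Fourier transform vanishes outside $[-5M/2,5M/2]$. Since $g$ is even and has period $\pi$,

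$$\int\Theta(u)g(\theta+u)\,du=P(2\sin^2\theta)\tag{3.2}$$

for a polynomial $P$ of degree at most $2M$, and $|P|\le3$ on $[0,2]$.

We claim that for some absolute $c_1\le1/25$,

$$|f(\beta)-P(\beta)|\le C(1+\tau\beta)^{-\alpha}\ \text{ on }[0,2],\qquad\text{where }\tau=c_1M^2/\alpha^2.\tag{3.3}$$

Write $\beta=2\sin^2\theta$ with $0\le\theta\le\pi/2$. The claim is trivial if $M\theta<\sqrt\alpha$, so assume $M\theta\ge\sqrt\alpha$.

Let $r=c_0\theta$ with $c_0$ small, and let $u=x+iy$ with $|x|,|y|\le r$. Then $|\arg\sin^2(\theta+u)|\le C|y|/\theta\le1$, so (3.1) gives $|g(\theta+u)|\le\exp(C_1\alpha y^2/\theta^2)$. From $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$ and $\sin^2x\le x^2/(1+x^2/3)$ we also get, for all $u$,

$$|m(u)|\le e^{M|y|/2}(1+h^2x^2/3)^{-\alpha}.$$

Put $y_0=\min(r,\,M\theta^2/(4C_1\alpha))$. Consider the part of (3.2) over $[-r,r]$. Move the term with $\Omega(u)$ to the other three sides of the rectangle of height $y_0$ above this segment, and move the term with $\Omega(-u)$ to the reflected path. The function $\Omega$ has a simple pole at 0 with residue $1/(2\pi i)$, so this produces the term $g(\theta)$.

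On the two paths, and on the real axis outside $[-r,r]$, the integrand is at most

$$C\,e^{-M|y|/4}\,(1+h^2x^2/3)^{-\alpha}\big/(M|u|^2).$$

Since $Mr\ge My_0\ge c$, we obtain

$$|f(\beta)-P(\beta)|\le Ce^{-My_0/4}+C(1+h^2r^2/3)^{-\alpha}.$$

With $z=M\theta/\alpha$ we have $My_0\ge c\,\alpha\min(z,z^2)$. Also $\log(1+2c_1z^2)\le\sqrt{2c_1}\min(z,z^2)$. As $\beta\le2\theta^2$, (3.3) follows for small $c_1$.

*Step 2: the polynomial $Q$.* The condition $n\ge C\alpha$ lets us assume $\tau\ge1$. Choose an odd integer $l$ between $3\sqrt\tau$ and $5\sqrt\tau$, and put

$$R(\beta)=\frac{T_l(1-\beta)-1}{T_l(1+1/\tau)-1},\qquad W(\beta)=\frac{1-R(\beta)}{1+\tau\beta}.$$

Then $W$ is a polynomial, and $W^\alpha$ has degree at most $M$. For $\beta\ge0$ we have $R\le0$, so $W\ge(1+\tau\beta)^{-1}$. For $\beta\le0$ the convexity of $R$ gives $W\ge W(0)=1$.

The Taylor coefficients of $T_l$ at 1 are nonnegative, so the denominator of $R$ is at least $l^2/\tau+l^2(l^2-1)/(6\tau^2)\ge2l^2/\tau$. On $[0,2]$ it follows that $-R\le\min(1,\tau\beta/2)$, and hence that $W\le(1+\tau\beta/4)^{-1}$.

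Now take

$$Q(\beta)=C\,W(\beta)^\alpha\big(2+T_{2M}(1-\beta)\big)+4(3\beta/4)^{8M}.$$

Both terms are nonnegative on $\mathbb R$. Outside $[0,2]$ we have $|f-P|\le4T_{2M}(1-\beta)$. By this and (3.3), the first term of $Q$ dominates $|f-P|$ for $\beta\le2$. The second term dominates it for $\beta>2$, because there $T_{2M}(1-\beta)\le(2\beta-2)^{2M}$.

On $[0,1]$ the first term is at most $3C(1+\tau\beta/4)^{-\alpha}$, and the second is at most $4e^{-M}\le4(1+\tau)^{-\alpha}$. ■

We can now give the main result. It places no restriction on the number or the signs of the scales. So it covers the LPB approximation, and it covers Carriere's mixture with any admissible shape up to twice the threshold.

**Theorem 6.** Suppose $F$ is $K$-regular and $n\ge Cm_1$. Let $\tilde F$ be any $(n,\alpha)$-fit with $\alpha\le2\alpha_n^+$. With constants that depend only on $K$,

a) $cN(t_n)\le\alpha_n^-\le\alpha_n^+\le CN(t_n)$,

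b) $\Delta\le\Delta^*\le C\,L(ct_n)$, and

c) $\Delta\ge L(2s)/4$ for every $s$ with $N(s)\ge\alpha+1$.

In particular, if also $N(Kt)\ge2N(t)$ for all $t\ge1$, then

$$\tfrac14L(Ct_n)\le\Delta\le\Delta^*\le C\,L(ct_n).$$

*Proof:* b) Put $n_i=2^in$ and $F_0=\tilde F$. For $i\ge1$, Theorem 4 supplies a fit $F_i$ of $n_i$ moments with shape at most $CN(t_{n_i})$. By Lemma 1 a) and (2.3), both $F_i$ and $F_{i+1}$ are $(n_i,\alpha_i)$-fits, where $\alpha_i=\lceil C_2N(t_{n_i})\rceil$ and $C_2$ is large.

By (1.5), $n_i^2/\alpha_i^2$ is of order $t_{n_i}$, which is large. So Lemma 5 applies with $n_i$ and $\alpha_i$. The two scale distributions give $P$ the same integral, and both give $Q$ the integral $\mathcal L_{\alpha_i}(Q)$. Hence the probabilities of any set $S$ under $F_i$ and $F_{i+1}$ differ by at most

$$2\mathcal L_{\alpha_i}(Q)\le4\int Q\,d\nu\le C\int(1+ct_{n_i}\beta)^{-\alpha_i}\nu(d\beta)\le C\,L(ct_{n_i}).$$

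Here we used both parts of Theorem 4.

By (2.3), $L(ct_{n_i})\le2^{-2i/(9K)}L(ct_n)$. So the $F_i$ converge in total variation to a law within $C\,L(ct_n)$ of $\tilde F$. Their moments converge to those of $F$, which has a moment generating function. By the Fréchet–Shohat theorem, the limit is $F$.

c) Put $\tilde L(s)=E(e^{-s|\tilde X|})=E(1+s|D|)^{-\alpha}$. Integration by parts gives $|\tilde L-L|\le2\Delta$, and clearly $\tilde L(2s)\ge2^{-\alpha}\tilde L(s)$. If $N(s)\ge\alpha+1$, then (2.3) gives $2^{-\alpha}L(s)\ge2L(2s)$. Therefore $L(2s)+2\Delta\ge2L(2s)-2\Delta$.

a) The upper bound is in Theorem 4. For the lower bound, take $s=c't_n$. By (2.3), we can choose $c'$ so small that $L(2s)/4$ exceeds the bound in b). Then c) forces $\alpha>N(s)-1\ge c'N(t_n)-1$.

Matching two moments also forces $\alpha\ge m_1^2/\operatorname{Var}(X)\ge m_1\ge1/(2K)$. Together these give $\alpha\ge cN(t_n)$. This holds for every fit with $\alpha\le 2\alpha_n^+$, and so it holds for $\alpha_n^-$.

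The last assertion follows from a), b) and c) with $s=Ct_n$. ■

In the following corollary, $\asymp$ means that the ratio of the two sides stays between positive constants that depend on $F$.

**Corollary 7.** Let $X=\sum_{j\ge1}\lambda_j\chi^2_{1,j}$, rescaled as in (1.3). Consider any $(n,\alpha)$-fits with $\alpha\le2\alpha_n^+$, as $n\to\infty$.

a) If $\lambda_j\asymp j^{-r}$ with $r>1$, then

$$\alpha_n^\pm\asymp-\log\Delta\asymp-\log\Delta^*\asymp n^{2/(r+2)}.$$

b) If $\lambda_j\asymp\theta^j$ with $0<\theta<1$, then $\alpha_n^\pm\asymp\log n$ and $-\log\Delta\asymp-\log\Delta^*\asymp(\log n)^2$.

*Proof:* In a), $N(t)$, $V(t)$ and $-\log L(t)$ are all of order $t^{1/r}$, so $t_n\asymp n^{2r/(r+2)}$. In b), $N(t)\asymp V(t)\asymp\log t$ and $-\log L(t)\asymp(\log t)^2$ for large $t$, so $\log t_n\asymp\log n$. Apply Theorem 6, taking $s=Ct_n$ in the first case and $s=n^C$ in the second. ■

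The limit laws of the Cramér–von Mises and Anderson–Darling statistics have $r=2$. For them the smallest shape is of order $\sqrt n$, and the error lies between $e^{-C\sqrt n}$ and $e^{-c\sqrt n}$ for large $n$. The same holds for the inverse Gaussian law, for which $-\log L(s)$ is a multiple of $\sqrt{1+s}-1$.

Some condition such as (1.4) is needed. The distribution function of $1+G_{1/2}$ is a uniform limit of those of finite weighted sums. Yet every $\rho$-component mixture (1.1) has $\Delta\ge c/\rho$ for this target. Indeed, the distribution function of $|\tilde X|$ grows by a factor of at most $e$ between $1$ and $1+1/\alpha$, which forces $\Delta\ge c\min(1,\alpha^{-1/2})$. If instead $\alpha\ge C\rho^2$ and $\Delta$ is small, some component puts mass at least $c/\rho$ on an interval of length $O(\alpha^{-1/2})$ near $[2,3]$, where the target has a bounded density. Thus no rate faster than $1/\rho$ holds uniformly over all weights.

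## 4. FINITE SUMS

A finite sum is itself a gamma mixture, by Lemma 1 c). The shape therefore stays bounded, and we can find the exact geometric rate. It is the rate familiar from the conjugate gradient method, and it depends only on the ratio of the extreme weights. In this section the constants may depend on the weights.

**Theorem 8.** Let $U$ have finitely many atoms and total mass $A$. Let its largest atom be at 1 and its smallest at $u<1$, and put

$$q=\frac{1-\sqrt u}{1+\sqrt u}.$$

a) Both $A-\alpha_n^-$ and $A-\alpha_n^+$ equal $q^{n+o(n)}$.

b) Every $(n,\alpha)$-fit with $\alpha\le A$ has $\Delta^*\le q^{n+o(n)}$. If $\alpha\le\alpha_n^+$, as for the LPB approximation, then both $\Delta$ and $\Delta^*$ equal $q^{n+o(n)}$.

*Proof:* By Lemma 1, $X$ has the law of $D_*G_A$, where $D_*$ is a Dirichlet average of the atoms. It has a positive density on $(u,1)$. Let $\ell$ be the increasing affine map of $[u,1]$ onto $[-1,1]$, and put $\Phi=|\ell+\sqrt{\ell^2-1}|\ge1$. Note that $\Phi(0)=1/q$.

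*Step 1: the error is small.* Fix $1<r<r'<1/q$. The ellipse $\Phi\le r'$ lies in $\operatorname{Re}\beta>0$. By (3.1), which holds for every positive shape, $f(\beta)=\Pr(\beta G_A\in S)$ is bounded there, uniformly in $S$. Its Chebyshev coefficients on $[u,1]$ are therefore $O(r'^{-j})$.

Let $n'$ be the even member of $\{n-1,n\}$, and let $P$ be the partial sum of degree $n'$. Where $\Phi\le r$, sum the omitted terms. Where $\Phi>r$, sum the retained terms and use $|f|\le1$. In both cases we get, on $\mathbb R$,

$$|f-P|\le C(\Phi/r)^{n'}\le Cr^{-n'}\big(2+T_{n'}(\ell)\big).$$

A fit with $\alpha\le A$ is also an $(n,A)$-fit, and its scale then has the first $n$ moments of $D_*$. Hence $\Delta^*\le Cr^{-n}$ for each $r<1/q$.

*Step 2: the shape can be lowered.* Let $0<\delta<\min(1,A)/2$. Analytic continuation of the beta integral gives

$$\frac{(A)_j}{(A-\delta)_j}=1+\frac{\delta\,\Gamma(A-\delta)}{\Gamma(A)\Gamma(1-\delta)}\int_0^1(1-x^j)\,x^{A-1}(1-x)^{-1-\delta}dx .$$

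Let $P$ have degree at most $n$ and be nonnegative on $[0,1]$, with maximum $M$ on $[u,1]$. By this identity and the Markov and Bernstein inequalities,

$$|\mathcal L_{A-\delta}(P)-E\,P(D_*)|\le C\delta\max_{[0,1]}|P'|\le C\delta n^2q^{-n}M .$$

By Remez's inequality and the positivity of the density, $E\,P(D_*)\ge c(\eta)e^{-\eta n}M$ for each $\eta>0$. So $\mathcal L_{A-\delta}(P)\ge0$ when $\delta=q^ne^{-2\eta n}$ and $n$ is large. Riesz's theorem gives $A-\alpha_n^+\ge q^{n+o(n)}$.

*Step 3: a lower shape forces an error.* Take $\delta$ in the range allowed in Step 2, and any fit with $n\ge2$ and $\alpha\le A-\delta$. Write it as $BDG_A$, where $B$ is beta with parameters $A-\delta,\delta$. We have $E(D)\ge c$ and $E(D^2)\le C$, so $\Pr(0<D\le C)\ge c$. It follows that $\Pr(0<BD\le1/s)\ge c\,\delta s^{-A}$ for $s\ge1$.

For an integer $k\ge1$, define

$$h(x)=1_{\{x>0\}}\,e^{-sx}\sum_{j=0}^k\binom kj\frac{(-sx)^j}{(A)_j}.$$

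Its total variation does not depend on $s$. Moreover, $E\,h(\beta G_A)$ equals $(1+s\beta)^{-A-k}$ for $\beta>0$ and 0 otherwise. Therefore

$$C_k\Delta\ge E\,h(\tilde X)-E\,h(X)\ge c_k\,\delta s^{-A}-(su)^{-A-k}.$$

Taking $s$ to be a large multiple of $\delta^{-1/k}$ gives $\Delta\ge c_k\,\delta^{1+A/k}$.

Here $k$ is arbitrary. Steps 1 and 3 now give $A-\alpha_n^-\le q^{n+o(n)}$. Steps 2 and 3 give $\Delta\ge q^{n+o(n)}$ when $\alpha\le\alpha_n^+$. ■

In practice $\rho$ is fixed, often at 4, and the number $d$ of summands may be large. Bodenham and Adams (2016) compared several methods numerically in this setting. By analogy with Edgeworth expansions, one might expect $2\rho$ moments to give an error of order $d^{-(2\rho-1)/2}$. The next theorem shows that this is false for every $\rho\ge2$. Let $\phi$ be the standard normal density.

**Theorem 9.** Let $X=\frac12\sum_{j=1}^dw_j\chi^2_{1,j}$, where the weights $w_j\in(0,1]$ may depend on $d$. Suppose $d^{-1}\sum_jw_j^l\to\mu_l$ for $l=1,2,3$, with $\mu_1\mu_3>\mu_2^2$. Let $\sigma^2$ and $\kappa_3$ be the second and third cumulants of $X$, and put

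$$g=\kappa_3-2\sigma^4/m_1,\qquad\varepsilon=g^{1/3}/\sigma\asymp d^{-1/6}.$$

Fix $\rho\ge1$. For large $d$ the LPB approximation $\tilde F$ exists and has positive scales. Uniformly in $x$,

$$\tilde F(m_1+\sigma x)-F(m_1+\sigma x)=c_\rho\,\varepsilon^{2\rho+1}\phi^{(2\rho)}(x)+o(\varepsilon^{2\rho+1}),$$

where $c_\rho>0$ depends only on $\rho$. In particular, $\Delta\asymp d^{-(2\rho+1)/6}$.

*Proof:* *Step 1: a limiting functional.* Note that $m_1$, $\sigma^2$ and $g$ are all of order $d$. For a shape $\alpha$, put $b=m_1/\alpha$. Comparing coefficients gives

$$M(y):=(1+by)^{-\alpha}E\exp\Big(\frac{yX}{1+by}\Big)=\sum_j\frac{(\alpha)_j}{j!}\,\mathcal L_\alpha\big((\beta-b)^j\big)\,y^j .$$

Parametrize the shape by $\alpha=m_1^2/(\sigma^2-vg^{2/3})$, with $v$ in a bounded set. For small $|y|$,

$$\log M(y)=\tfrac12(\sigma^2-m_1b)y^2+\big(\tfrac16\kappa_3-\sigma^2b+\tfrac23m_1b^2\big)y^3+O(d|y|^4).$$

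The two coefficients are $vg^{2/3}/2$ and $g/6+O(d^{2/3})$. So $M(g^{-1/3}z)\to\exp(vz^2/2+z^3/6)$, locally uniformly in $(v,z)$.

Since $(\alpha)_j\sim\alpha^j$, the functional $\mathcal L_\alpha$, written in the variable $\zeta=\alpha(\beta-b)/g^{1/3}$, converges to the functional $\mathcal A_v$ with this formal moment generating function. Differentiating that function gives, for every polynomial $h$,

$$\mathcal A_v(\zeta h)=v\,\mathcal A_v(h')+\tfrac12\mathcal A_v(h'').\tag{4.1}$$

*Step 2: the critical value.* Consider the form $P\mapsto\mathcal A_v(P^2)$ on polynomials of degree at most $\rho$. It is not positive semidefinite for $v<0$. It is positive definite for large $v$, because after rescaling it tends to a Gaussian form.

For a standard normal $\xi$ and $s>0$, we have $\mathcal A_{v+s}(P^2)=E\,\mathcal A_v(P(\cdot+\sqrt s\,\xi)^2)$. The translates of a nonzero $P$ span a space that contains 1. So positive semidefiniteness at $v$ implies positive definiteness at $v+s$.

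Hence there is a $v_\rho$ at which the form is singular and positive semidefinite. It is positive definite above $v_\rho$ and takes negative values below $v_\rho$. Positive definiteness of $R_\rho(\alpha)$ likewise persists as $\alpha$ increases, by Lemma 1 b) with $W'=0$. Therefore the parameter $v$ of the LPB shape converges to $v_\rho$.

Write $\mathcal A=\mathcal A_{v_\rho}$, and let $P$ be a monic null vector of least degree. Then $\mathcal A(Ph)=0$ whenever $h$ has degree at most $\rho$. By (4.1) with $h=P^2$,

$$\mathcal A(\zeta P^2)=\mathcal A(P'^2)>0 .$$

So $\zeta P$ has degree greater than $\rho$, which means that $P$ has degree $\rho$. Thus the form is positive definite on polynomials of degree at most $\rho-1$.

It follows that the LPB approximation exists for large $d$. Its nodes $\zeta_i$ and weights $\pi_i$ converge, and the limiting nodes are the zeros of $P$. The scales $b+g^{1/3}\zeta_i/\alpha$ tend to $\mu_2/\mu_1>0$.

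The limiting rule agrees with $\mathcal A$ up to degree $2\rho$ and gives $\zeta P^2$ the value 0. Its moment of order $2\rho+1$ therefore falls short of that of $\mathcal A$ by $\mathcal A(P'^2)$. Define $c_\rho=\mathcal A(P'^2)/(2\rho+1)!$.

*Step 3: inversion.* Let $\tilde M$ be formed from $\tilde X$ as $M$ is from $X$, using the LPB shape. Then $\tilde M(g^{-1/3}z)=\sum\pi_i(1-z\zeta_i/\alpha)^{-\alpha}$, which is bounded for $|z|\le1$. By Step 2,

$$(M-\tilde M)(g^{-1/3}z)=z^{2\rho+1}\big(c_\rho+o(1)+O(|z|)\big).$$

With $y=\theta/(1-b\theta)$ we have $E(e^{\theta X})=(1-b\theta)^{-\alpha}M(y)$, and similarly for $\tilde X$. Take $\theta=i\omega/\sigma$. Uniformly for $|\omega|\le\log d$, the standardized characteristic function of $X$ minus that of $\tilde X$ equals

$$e^{-m_1\theta}(1-b\theta)^{-\alpha}\,(c_\rho+o(1))\,(i\omega\varepsilon)^{2\rho+1}.$$

The factor $e^{-m_1\theta}(1-b\theta)^{-\alpha}$ tends to $e^{-\omega^2/2}$. This factor and both characteristic functions are bounded in modulus by $(1+c\omega^2/d)^{-cd}$ for all real $\omega$. So the range $|\omega|>\log d$ contributes less than any power of $1/d$ to the inversion formula for distribution functions. Dominated convergence on the remaining range gives the result. ■

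For example, $v_1=0$ and $c_1=1/6$, which recovers the leading error of Satterthwaite's approximation. For $\rho=2$ the determinant of the limiting form is $2v^3-1$, so $v_2=2^{-1/3}$ and $c_2=2^{-1/3}/20$. With four moments the error is thus of order $d^{-5/6}$. This is larger than the $O(d^{-1})$ error of the shifted gamma approximation of Buckley and Eagleson (1988), which uses only three. With eight moments the error is of order $d^{-3/2}$.
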